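# The price of predicting with mixtures under log-loss with side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary sequence is predicted under log-loss from i.i.d. side information of unknown distribution. The bias of each outcome is determined by an unknown function from a class of VC dimension $d$. The minimax regret is known to be $O(d\ln n)$. We ask what regret is attainable by mixtures of hypotheses whose weights may depend arbitrarily on the past, and show that the worst-case answer is $\frac d2\ln^2 n+O_d(\ln n)$. For $d\ge2$, the lower bound holds for every predictor whose forecasts, as functions of the side information, form a class of finite fat-shattering dimension, however large. Some VC classes can therefore be predicted optimally only by forecasts that do not themselves form a learnable class.

## 1 Introduction

We work in the model of Fogel and Feder [1] and Bhatt and Kim [2]. Let $\mathcal G$ be a class of functions $\mathcal X\to\{0,1\}$. A hypothesis is a triple $f=(g,\theta_0,\theta_1)$ in $\mathcal F(\mathcal G)=\mathcal G\times[0,1]^2$, and it specifies the conditional probability $p_f(1|x)=\theta_{g(x)}$. Nature fixes $f$ and a distribution $P_X$, both hidden from the player, and draws the pairs $(X_i,Y_i)$ independently from $P_X\times p_f$. In round $i$ the player sees $X_i$, announces a pmf $q(\cdot|X^i,Y^{i-1})$, and then sees $Y_i$. The worst-case regret of the probability assignment $q$ is

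$$R_n(q)=\sup_{P_X,f}\ \mathbb E\sum_{i=1}^n\ln\frac{p_f(Y_i|X_i)}{q(Y_i|X^i,Y^{i-1})},$$

and $R_n(\mathcal G)$ is its infimum over all $q$.

Before $X_i$ arrives, the past determines a function

$$\phi_i(x)=q(1|X^{i-1},x,Y^{i-1}),$$

which we call the *forecast* for round $i$. We call $q$ a *mixture assignment* if every forecast has the form

$$\phi_i(x)=\int p_f(1|x)\,\pi_i(df),\tag{1}$$

where $\pi_i$ is a distribution on $\mathcal F(\mathcal G)$ that may depend in any way on $(X^{i-1},Y^{i-1})$. This covers Bayesian prediction with a fixed or data-dependent prior, exponential weights, restarts, and plug-in estimates.

Mixtures are the standard tool of universal compression, and all the assignments in [2] are built from them. Bhatt and Kim obtained regret $O(d\ln n)$ for VC dimension $d$ when $P_X$ is known, and $O(\sqrt{dn}\ln n+d\ln^2n)$ when it is not. They asked for a construction with regret $O(d\ln n)$ in the second case, and suggested that some form of mixture would provide one. Bilodeau, Foster and Roy [3] mixed over an empirical cover, and their per-round risk bound sums to $O(d\ln^3n)$. Wu, Heidari, Grama and Szpankowski [4] reached $O(d\ln^2n)$. Recently Wu and Szpankowski [5] proved $R_n(\mathcal G)=O(d\ln n)$, even for adversarial outcomes. The general constructions in [4] and [5] inspect the labelings that $\mathcal G$ induces on $X^i$, *including the current point*, and so are not given in the form (1). This raises the question of what regret mixtures can attain, and whether mixing over a richer class would help.

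To treat all richer classes at once, recall that a class $\mathcal Q$ of $[0,1]$-valued functions *$\gamma$-shatters* $x_1,\dots,x_m$ if there are levels $r_1,\dots,r_m$ with the following property. For each $B\subseteq[m]$, some $\phi\in\mathcal Q$ has $\phi(x_j)\ge r_j+\gamma$ for $j\in B$ and $\phi(x_j)\le r_j-\gamma$ for $j\notin B$. We call $\mathcal Q$ *learnable* if, for each $\gamma>0$, the sets it $\gamma$-shatters have bounded size. This is the condition that characterizes distribution-free uniform convergence [6].

An assignment is *learnable* if all the forecasts it can issue in rounds $1,\dots,n$ lie in one learnable class. Examples are mixtures over any VC class, arbitrary functions of a bounded number of hypotheses, and plug-in rules in any model of finite pseudo-dimension. The dimensions involved may grow arbitrarily fast with $n$. Writing $R_n^{\rm mix}$ and $R_n^{\rm lrn}$ for the minimax regrets of mixture and learnable assignments, we have

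$$R_n(\mathcal G)\le R_n^{\rm lrn}(\mathcal G)\le R_n^{\rm mix}(\mathcal G).$$

Restrictions on the output are known to be costly in multiclass learning [7], in adversarial online classification [8], and for finite interpolating aggregates in regression [9]. In realizable binary classification with i.i.d. data, however, a small enlargement of the class is enough: a majority of three hypotheses has optimal expected error [10]. We show that under log-loss no learnable enlargement is enough.

### 1.1 Main Results

The first result is a mixture assignment for general VC classes.

**Theorem 1.** *Let $\mathrm{VCdim}(\mathcal G)\le d$, where $d\ge1$. There is a mixture assignment $q^*$ such that, for all $n\ge d$ and with $\Lambda=\ln(en/d)$,*

$$R_n(q^*)\le\frac d2\ln^2\frac nd+41\,d\Lambda\min\{d,\Lambda\}.$$

Section 4 constructs and analyzes $q^*$. The bound improves the one for the mixture of [3] by a logarithmic factor. The second result shows that its leading term is exact.

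**Theorem 2.** *For every $d\ge2$ there is a class $\mathcal G_d$ of VC dimension at most $d$ such that*

$$R_n^{\rm lrn}(\mathcal G_d)\ge\frac d2\ln^2\frac n{4d}\qquad\text{for all }n\ge4d.$$

*For $d=1$ there is a class for which the same bound holds for $R_n^{\rm mix}$.*

The proof is in Section 5. The two theorems give, for every fixed $d\geq 1$,

$$\sup_{\mathrm{VCdim}(\mathcal G)\le d}R_n^{\rm mix}(\mathcal G)=\frac d2\ln^2n+O_d(\ln n),$$

and the same formula holds for $R_n^{\rm lrn}$ when $d\ge2$. Uniformly over $n\ge8d$, these quantities are $\Theta(d\ln^2(n/d))$.

In particular, the suggestion in [2] cannot be carried out with mixtures of the form (1). Moreover, the optimal predictor of [5] is not learnable on $\mathcal G_d$ for $d\ge 2$ and large $n$. The closest earlier lower bound we know is also in [5]. It has order $\ln^2n$, but concerns the log-size of sequential covers of a real-valued class.

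We also give two settings in which the extra logarithm disappears. For halfspaces, a single mixture assignment has logarithmic regret under every $P_X$ with a density. For $d=1$, we have $R_n^{\rm lrn}=O(\ln n)$, so the condition $d\ge2$ in Theorem 2 is necessary.

**Open Problem 1.** Characterize the classes with $R_n^{\rm mix}(\mathcal G)=O(\ln n)$.

### 1.2 Organization and Notation

Section 2 collects the tools, and Section 3 gives the two logarithmic bounds. Sections 4 and 5 prove the theorems, and Section 6 concludes. Proofs of the lemmas and propositions appear in the Appendix.

*Notation:* We write $[m]=\{1,\dots,m\}$ and $x^i=(x_1,\dots,x_i)$. The variables $\sigma_k$ are independent uniform signs. The space $\mathcal X$ is standard Borel, and $\mathcal G=\{g_a\}$ is indexed by a standard Borel space with $(a,x)\mapsto g_a(x)$ Borel. Assignments need only be universally measurable. By the Jankov–von Neumann theorem we may fix a *selector*, which maps each finite labeled sequence consistent with $\mathcal G$ to a member of $\mathcal G$ that agrees with it.

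## 2 Mathematical Preliminaries

### 2.1 From Clean to Noisy Labels

For upper bounds it suffices to predict the clean labels $Z_i=g(X_i)$. A *clean-label rule* over a binary class $\mathcal H$ chooses, for each $(x^{i-1},z^{i-1})$, a distribution $\nu_i$ on $\mathcal H$. It assigns the probability

$$r(z|x^i,z^{i-1})=\nu_i\{h:h(x_i)=z\}.$$

We describe such rules only on histories consistent with $\mathcal G$. Elsewhere they are arbitrary.

**Lemma 1.** *Every clean-label rule over $\mathcal H$ yields an assignment whose forecasts are mixtures over $\mathcal F(\mathcal H)$, and whose regret under any $P_X$ and $(g,\theta_0,\theta_1)$ is at most*

$$\mathbb E\sum_{i=1}^n\ln\frac1{r(Z_i|X^i,Z^{i-1})}+2\ln(n+1).$$

*If $\mathcal H$ consists of $\mathcal G$ and the two constant functions, this is a mixture assignment.*

Mixing over label sequences and biases is a standard device, also used in [5]. We need the additional fact that it preserves the form (1).

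### 2.2 Learnable Classes

**Proposition 1.** *If $\mathcal H$ has finite VC dimension, the mixtures over $\mathcal F(\mathcal H)$ form a learnable class.*

Learnability enters the lower bound only through a Rademacher average in which points and functions exchange roles:

$$\varepsilon_L(\mathcal Q)=\sup_{\phi_1,\dots,\phi_L\in\mathcal Q}\ \mathbb E_\sigma\sup_{x\in\mathcal X}\frac1L\sum_{k=1}^L\sigma_k\phi_k(x).$$

**Lemma 2.** *If $\mathcal Q$ is learnable, then $\varepsilon_L(\mathcal Q)\to0$ as $L\to\infty$.*

This follows from Assouad's duality argument [11] and the covering bound of [6].

## 3 Logarithmic Upper Bounds

### 3.1 Halfspaces

Let $d\ge2$ and $g_a(x)=\mathbb 1\{a^Tx\ge0\}$ for $a,x\in\mathbb S^{d-1}$. In [2], a Bayesian mixture is shown to have logarithmic regret when $P_X$ is uniform. For unknown $P_X$ we use the following clean-label rule. In the first $d$ rounds, choose a constant function uniformly at random. Afterwards, choose $a$ uniformly among the unit vectors on the extreme rays of the cone

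$$\{a:(2Z_s-1)\,a^TX_s\ge0\text{ for all }s<i\}.$$

**Proposition 2.** *Suppose $P_X$ gives zero mass to every hyperplane through the origin. For $n\ge d$ and every hypothesis, the resulting mixture assignment has regret at most*

$$d\ln d\,\ln(n/d)+d\ln2+2\ln(n+1).$$

### 3.2 VC Dimension One

A class of VC dimension one has a tree structure. Mixing over suitable paths and subtrees gives the following bound.

**Proposition 3.** *If $\mathrm{VCdim}(\mathcal G)\le1$, then $R_n^{\rm lrn}(\mathcal G)\le6\ln(n+1)+4$.*

## 4 Proof of Theorem 1

A mixture can reserve weight about $d/i$ for the constant functions, which caps its loss in round $i$ at about $\ln(i/d)$. To obtain the constant $d/2$, we need a loss of this size to occur with probability at most $d/i$, and all the remaining loss to be of lower order. One rule has both properties.

### 4.1 Keeping, Hiding and Discarding Examples

Given $(X^{i-1},Z^{i-1})$, draw a function $\hat g\in\mathcal G$ as follows.

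1. Declare each past example *kept*, *hidden* or *discarded*, independently and with probability $1/3$ each. Let $A$ and $U$ be the sets of kept and hidden indices.
2. Draw $v$ uniformly from
$$V(A,U)=\{(h(X_s))_{s\in U}:h\in\mathcal G,\ h(X_s)=Z_s\text{ for all }s\in A\}.$$
3. Apply the selector to the kept examples with their true labels and the hidden examples with the labels $v$.

Let $\alpha_i$ be the probability over this randomization that $\hat g(X_i)=Z_i$. It is a function of $(X^i,Z^i)$. The first lemma controls the lower-order term.

**Lemma 3.** *For $n\ge d$, we have $\sum_{i=1}^n\mathbb E[1-\alpha_i]\le12\,d\Lambda$.*

The second lemma supplies the leading constant.

**Lemma 4.** *Let $\delta=1/((d+1)3^d)$. Then $\mathbb P(\alpha_i<\delta)\le d/i$.*

**Remark 1.** Montasser [12] and Hanneke and Shaeiri [13] show that the majority vote of a bagged consistent learner makes $O(d)$ leave-one-out errors. Lemma 4 is a statement of the same kind. It counts only nearly unanimous errors, and in return its constant is exactly one.

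### 4.2 The Assignment $q^*$

In round $i$, use $\hat g$ with probability $i/(i+2d)$, and each constant function with probability $d/(i+2d)$. This clean-label rule has

$$r(Z_i|X^i,Z^{i-1})=\frac{i\alpha_i+d}{i+2d}.\tag{2}$$

Let $q^*$ be the mixture assignment that Lemma 1 builds from it. Theorem 1 follows by applying Lemmas 3 and 4 to (2). The calculation is in Appendix C.3.

## 5 Proof of Theorem 2

We take $\theta_0=0$ and $\theta_1=1$, so that regret equals loss. The positive examples lie on $d$ chains, and the negative examples, called *decoys*, come from a fixed distribution $\mu$. In round $i$, a point higher on its chain than all earlier ones arrives with probability about $d/i$. If the forecast cannot separate such points from decoys, each of them costs about $\ln(i/d)$. We first make this precise, and then build classes in which the separation is impossible.

### 5.1 Records and Decoys

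Fix $n\ge4d$, and put $J=n^2$ and $\eta=1/(4n)$. Let $G\in\mathcal G$ and the points $W_{c,j}$, for $c\in[d]$ and $j\in[J]$, be jointly random. Assume that almost surely

$$G(W_{c,j})=1\text{ for all }c,j,\qquad\mu\{x:G(x)=1\}=0.$$

Independently, draw i.i.d. *types* $\tau_1,\tau_2,\dots$, each equal to $0$ with probability $1/2$ and to each pair $(c,j)$ with probability $1/(2dJ)$. Let $X_i$ be a fresh draw from $\mu$ if $\tau_i=0$, and let $X_i=W_{\tau_i}$ otherwise. Set $Y_i=G(X_i)$.

Given $G$ and the $W_{c,j}$, the $X_i$ are i.i.d. The expected total loss of $q$ in this experiment is therefore at most $R_n(q)$.

Call $(c,j)$ a *record* at time $i$ if none of $\tau_1,\dots,\tau_{i-1}$ equals $(c,j')$ with $j'\ge j$.

**Lemma 5.** *Suppose that for every $i\le n$, every value of $\tau^{i-1}$, and every record $(c,j)$,*

$$\mathbb E[\phi_i(W_{c,j})\mid\tau^{i-1}]\le\mathbb E\Big[\int\phi_i\,d\mu\Bigm|\tau^{i-1}\Big]+\eta.\tag{3}$$

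*Then $R_n(q)\ge\frac d2\ln^2\frac n{4d}$.*

### 5.2 Mixtures when $d=1$

Let $\mathcal X$ consist of the finite binary strings and one extra symbol $\bot$. For an infinite binary string $a$, let $g_a(x)=1$ exactly when $x$ is a prefix of $a$. If two strings can both be labeled 1, then one is a prefix of the other, and the longer cannot be labeled 1 alone. So the VC dimension is one.

Choose $M$ with $2^{-M}\le\eta$. Let $a$ be uniformly random, let $G=g_a$, and let $W_{1,j}$ be the prefix of $a$ of length $jM$. Let $\mu$ be the point mass at $\bot$.

Fix the past types and a record $(1,j)$. The history is a function of $W_{1,j-1}$, and given this string, $W_{1,j}$ is uniform over its $2^M$ extensions. Every hypothesis $f$ has $p_f(1|x)=p_f(1|\bot)$ for all but at most one of these extensions. Integrating over $\pi_i$ proves (3) for every mixture assignment. This establishes the case $d=1$.

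### 5.3 Learnable Assignments when $d\ge2$

A learnable assignment escapes the preceding example, because it can use the indicator of all extensions of a string. To prevent this, we give each point many possible predecessors, and let a key decide which of them is the true one.

Let $\mathbb N^*$ be the set of finite words over the positive integers. Put $\mathcal X=[0,1]^{\mathbb N^*}$, and let $\mu$ be the product of uniform distributions. A point of $\mathcal X$ is an infinitely branching tree with a number at each node. Its $k$th subtree $T_kx\in\mathcal X$ is given by $(T_kx)(s)=x(ks)$. Under $\mu$, the root entry and the subtrees $T_1x,T_2x,\dots$ are independent, and each subtree has law $\mu$.

Call $x$ and $x'$ *$k$-linked* if $T_k^rx=T_k^{r'}x'$ for some $r,r'\ge0$. A set $E\subseteq\mathcal X$ is *admissible with key $k$* if:

1. $E=\{T_k^rw_c:r\ge0,\ c\in[d]\}$ for some $w_1,\dots,w_d\in\mathcal X$;
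2. any two distinct points of $E$ are $k$-linked, and are not $l$-linked for any $l\ne k$.

Let $\mathcal G_d$ consist of the indicators of admissible sets. Admissibility is a Borel condition on $(k,w_1,\dots,w_d)$, and membership in $E$ is jointly Borel in these parameters and the point.

For $\xi\in\mathcal X$, let $\mathrm{ext}_k(\xi)$ be the random tree whose $k$th subtree is $\xi$ and whose other entries are fresh independent uniform variables. If $\xi\sim\mu$, then $\mathrm{ext}_k(\xi)\sim\mu$.

Now fix an assignment whose forecasts lie in a learnable class $\mathcal Q$. By Lemma 2, choose $L$ with $2\varepsilon_L(\mathcal Q)\le\eta$. Draw $K$ uniformly from $[L]$ and, independently, $W_0\sim\mu$. Put

$$W_{c,0}=W_0,\qquad W_{c,j}=\mathrm{ext}_K(W_{c,j-1})\quad(c\in[d],\ j\in[J]),$$

and let $G$ be the indicator of $\{T_K^rW_{c,J}:r\ge0,\ c\in[d]\}$. This set contains every $W_{c,j}$. It is countable, and hence $\mu$-null.

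**Lemma 6.** *For $d\ge2$ we have $\mathrm{VCdim}(\mathcal G_d)\le d$, and $G\in\mathcal G_d$ almost surely.*

The next lemma says that, on average over the key, a learnable forecast cannot favor the extensions of a tree over the decoys. This is so even if the forecast is chosen with full knowledge of both the key and the tree.

**Lemma 7.** *For each $k\in[L]$, let $(\xi_k,\psi_k)$ be a random pair with $\xi_k\sim\mu$ and $\psi_k\in\mathcal Q$. Then*

$$\frac1L\sum_{k=1}^L\mathbb E\,\psi_k(\mathrm{ext}_k(\xi_k))\le\frac1L\sum_{k=1}^L\mathbb E\int\psi_k\,d\mu+2\varepsilon_L(\mathcal Q).$$

To verify (3), fix $\tau^{i-1}$ and a record $(c,j)$, and condition on $K=k$. The past labels are almost surely determined by the types. The past points are determined by $W_{c,j-1}$, the fresh entries of the other chains, and the decoys. Hence the pair $(W_{c,j-1},\phi_i)$ is independent of the fresh entries of $W_{c,j}$. Also, $W_{c,j-1}\sim\mu$.

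Let $(\xi_k,\psi_k)$ have the conditional law of this pair. Lemma 7 then gives (3), and Lemma 5 completes the proof of Theorem 2. ∎

## 6 Discussion

We determined the worst-case regret of mixtures over VC classes, including its leading constant. We also showed that for $d\ge2$ no learnable family of forecasts improves that constant. The extra logarithm requires both an unknown $P_X$ and a restriction on the forecasts: removing the first gives $O(d\ln n)$ by [2], and removing the second gives $O(d\ln n)$ by [5].

Besides Open Problem 1, two quantitative questions remain. Theorem 1 identifies the leading constant only when $d=o(\ln n)$, and it would be useful to know whether its remainder can be reduced to $O(d\Lambda)$. We also do not know whether the factor $\ln d$ in Proposition 2 is necessary.

## A Skipped Proofs from Section 2

### A.1 Proof of Lemma 1

Write $b_\theta(1)=\theta$ and $b_\theta(0)=1-\theta$. Set $Q_0=1$ and

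$$Q_i=\sum_{z^i}\int_{[0,1]^2}\prod_{s\le i}r(z_s|x^s,z^{s-1})\,b_{\theta_{z_s}}(y_s)\,d\theta_0\,d\theta_1,\qquad q(y_i|x^i,y^{i-1})=\frac{Q_i}{Q_{i-1}}.$$

Consider the following experiment. Draw $(z^{i-1},\theta_0,\theta_1)$ with density proportional to the integrand of $Q_{i-1}$. Then draw $h$ from the distribution $\nu_i$ for $(x^{i-1},z^{i-1})$. The ratio $Q_i/Q_{i-1}$ is the mean of $p_{(h,\theta_0,\theta_1)}(y_i|x_i)$. The experiment does not involve $x_i$, so the forecast is a mixture over $\mathcal F(\mathcal H)$. A constant $h\equiv z$ gives the same conditional law as $(g,\theta_z,\theta_z)$ for any $g\in\mathcal G$, which proves the last assertion.

For $0\le k\le m\le n$ and any $\theta$,

$$\int_0^1u^k(1-u)^{m-k}du=\frac1{(m+1)\binom mk}\ge\frac{\theta^k(1-\theta)^{m-k}}{n+1}.$$

Retain only the term $z^n=Z^n$ in $Q_n$, and apply this inequality to both integrals. We get

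$$Q_n\ge(n+1)^{-2}\prod_{i\le n}r(Z_i|X^i,Z^{i-1})\,p_f(Y_i|X_i).$$

Since $Q_n=\prod_iq(Y_i|X^i,Y^{i-1})$, the bound follows. ∎

### A.2 Proof of Proposition 1

If the mixtures $\gamma$-shatter $x_1,\dots,x_m$, then

$$\gamma\le\mathbb E_\sigma\sup_\phi\frac1m\sum_j\sigma_j\phi(x_j).$$

Each function $p_{(h,\theta_0,\theta_1)}(1|\cdot)$ is a convex combination of $0$, $1$, $h$ and $1-h$. The supremum is therefore at most the supremum over these binary functions. By the Sauer–Shelah lemma they have polynomially many restrictions to $m$ points.

For $N$ vectors in $[0,1]^m$, the Rademacher average is at most $\sqrt{2\ln N/m}$ by Massart's inequality [14]. Hence $\gamma=O(\sqrt{\ln m/m})$, which bounds $m$. ∎

### A.3 Proof of Lemma 2

We first show that the dual class $\{\phi\mapsto\phi(x):x\in\mathcal X\}$ is learnable. Suppose it $\gamma$-shatters $2^m\lceil1/\gamma\rceil$ members of $\mathcal Q$. Then $2^m$ of the levels lie in an interval of length $\gamma$, say with midpoint $r$. Index the corresponding functions as $\phi_B$, for $B\subseteq[m]$.

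For each $j\in[m]$ there is a point $x_j$ with $\phi_B(x_j)\ge r+\gamma/2$ when $j\in B$, and $\phi_B(x_j)\le r-\gamma/2$ otherwise. So $\mathcal Q$ $(\gamma/2)$-shatters $x_1,\dots,x_m$, and $m$ is bounded.

By [6], the restriction of a learnable class to any $L$ points has a sup-norm $\beta$-cover of log-size $O(\ln^2L)$. The constant depends only on the class and on $\beta$. Applying this to the dual class, and then using Massart's inequality, gives

$$\varepsilon_L(\mathcal Q)\le\beta+O(\ln L/\sqrt L)$$

for every $\beta>0$. ∎

## B Skipped Proofs from Section 3

### B.1 Proof of Proposition 2

The argument is a backwards analysis in the sense of [15]. Put $v_s=(2Z_s-1)X_s$. Almost surely, any $d$ of these vectors are linearly independent, and all have positive inner product with the true normal vector. Thus, for $i\ge d$, the set $\{a:a^Tv_s\ge0\text{ for all }s\le i\}$ is the cone over a simple $(d-1)$-dimensional polytope.

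Let $\mathcal E_i$ be the vertex set of this polytope, identified with the extreme rays. Each vertex lies on exactly $d-1$ of the hyperplanes $a^Tv_s=0$. It has $d-1$ neighbors, one off each of those hyperplanes.

Let $F_s$ be the fraction of $\mathcal E_i$ on hyperplane $s$. Then $\sum_{s\le i}F_s=d-1$, so $\mathbb EF_i=(d-1)/i$ by exchangeability. Counting the edges with exactly one end on hyperplane $s$ gives $F_s\le(d-1)(1-F_s)$, that is, $F_s\le1-1/d$. By convexity of $-\ln(1-u)$ on $[0,1-1/d]$,

$$\mathbb E\ln\frac1{1-F_i}\le\frac{d\ln d}{d-1}\,\mathbb EF_i=\frac{d\ln d}i.$$

For $i>d$, no member of $\mathcal E_{i-1}$ lies on hyperplane $i$. The members that label $X_i$ correctly are exactly the members of $\mathcal E_i$ off that hyperplane. Therefore

$$r(Z_i|X^i,Z^{i-1})=(1-F_i)\frac{|\mathcal E_i|}{|\mathcal E_{i-1}|}.$$

The ratios telescope, and $|\mathcal E_n|\ge d=|\mathcal E_d|$. The expected clean-label loss is thus at most $d\ln2+d\ln d\ln(n/d)$, and Lemma 1 applies. ∎

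### B.2 Proof of Proposition 3

Fix $g_0\in\mathcal G$ and put $D_x=\{h\in\mathcal G:h(x)\ne g_0(x)\}$. Since no pair is shattered, any two of these sets are nested or disjoint. Call $x$ *flipped* if the true function $g$ lies in $D_x$. Predicting $Z_i$ amounts to predicting whether $X_i$ is flipped.

*The rule.* Let $D$ be the smallest set $D_x$ among past flipped points, with $D=\mathcal G$ if there are none. Call $x$ *open* if $\emptyset\ne D_x\subsetneq D$. List the past points that are currently open, with multiplicity, as $u_1,\dots,u_m$. None of them is flipped. Let $M_j$ be the largest of $D_{u_1},\dots,D_{u_m}$ that contains $D_{u_j}$. The rule guesses the set of flipped points to be

- $\{x:D_x\supseteq D\}$, with probability $1/2$;
- $\{x:D_x\cap D\ne\emptyset\}$, with probability $1/(2m+2)$;
- $\{x:D_x\supsetneq M_j\}$, with probability $1/(2m+2)$ for each $j\in[m]$.

Sets of the first and third kinds shatter no pair. Indeed, if such a set contains two points, they can be named so that $D_x\subseteq D_{x'}$, and then every such set containing $x$ contains $x'$. A set of the second kind is the union of a set of the first kind with $\{x:\emptyset\ne D_x\subseteq D\}$. These last sets are nested or disjoint as $D$ varies, so they shatter no triple. The rule therefore mixes over a VC class, and Lemma 1 and Proposition 1 turn it into a learnable assignment.

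*The loss.* Define the *charge* of a round as its clean-label loss plus the change in $\ln(m+1)$. The total loss is at most the total charge. For the new point $x$, let $k=\#\{j:M_j\subsetneq D_x\}$. If $x$ is not open, it is predicted correctly with certainty and the charge is zero. If it is open, it is declared flipped with probability $(k+1)/(2m+2)\le1/2$, and there are two cases.

- If $x$ is flipped, every $M_j$ that meets $D_x$ is strictly inside it, because $g\in D_x\setminus M_j$. So $m$ becomes $k$, and the charge is $\ln2$.
- If $x$ is not flipped, then $m$ increases by one. Since $-\ln(1-p)\le2p$ for $p\le1/2$, the charge is at most $(k+2)/(m+1)$.

Now fix $i$ points, and add up the charges obtained by letting each of them come last. At most one flipped point is open when it comes last. The unflipped points that are open when they come last are the $m+1$ open points of the full sample. Their values of $k$ sum to at most $m+1$, because a point $u$ is counted for $x$ only if $D_x$ is the unique largest of their sets that contains $D_u$. The charges thus sum to at most $3+\ln2<4$.

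By exchangeability, the expected charge in round $i$ is at most $4/i$. Lemma 1 gives regret at most $4(1+\ln n)+2\ln(n+1)$. ∎

## C Skipped Proofs from Section 4

### C.1 Proof of Lemma 3

For the analysis, give every index a single random role that is used in all rounds. This does not change $\mathbb E\alpha_i$. In round $i$, with $A,U\subseteq[i-1]$, put

$$N=|V(A,U)|,\qquad N^-=|V(A\cup\{i\},U)|,\qquad N^+=|V(A,U\cup\{i\})|.$$

Then $1\le N^-\le N\le N^+\le2N$. Let $s_i=\mathbb E[(N^+-N)/N]$.

If $\hat g$ errs at $X_i$, the chosen pattern $v$ extends to $X_i$ with the wrong label. There are $N-N^-$ patterns that extend only with the wrong label, and $N^+-N$ that extend with both labels. Hence

$$\mathbb E[1-\alpha_i]\le\mathbb E\frac{N-N^-}N+s_i\le\mathbb E\ln\frac N{N^-}+s_i.$$

Let $\Phi_i$ be the expectation of $\ln|V|$ after the first $i$ indices have received their roles. Then $\Phi_0=0$, $\Phi_n\ge0$, and

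$$3(\Phi_i-\Phi_{i-1})=\mathbb E\ln\frac{N^+}N-\mathbb E\ln\frac N{N^-}\le s_i-\mathbb E\ln\frac N{N^-}.$$

Summing these inequalities gives $\sum_i\mathbb E[1-\alpha_i]\le2\sum_is_i$.

To bound $s_i$, we use a result of Haussler, Littlestone and Warmuth [16]: a set $V$ of binary vectors of VC dimension at most $d$ contains at most $d|V|$ pairs at Hamming distance one. The number $N^+-N$ counts the pairs in $V(A,U\cup\{i\})$ that differ only in coordinate $i$. Given the roles and the kept examples, the points indexed by $U\cup\{i\}$ are exchangeable. Since $|U|\sim\mathrm{Binomial}(i-1,1/3)$,

$$s_i\le2\,\mathbb E\frac{N^+-N}{N^+}\le2\,\mathbb E\frac d{|U|+1}\le\frac{6d}i.$$

Also $s_i\le1$. The lemma follows from

$$\sum_{i=1}^n\min\{1,d/i\}\le d+d\ln(n/d)=d\Lambda.\tag{4}$$

∎

### C.2 Proof of Lemma 4

Fix $x^i$, with labels $z_s=g(x_s)$, and run steps 1–3 on all $i$ examples. Put

$$\alpha^{(s)}=\mathbb P(\hat g(x_s)=z_s\mid s\text{ is discarded}).$$

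Discarded examples have no effect on $\hat g$. So $\alpha^{(s)}$ is the value that $\alpha_i$ would take if example $s$ were moved to the end. For i.i.d. data, each $\alpha^{(s)}$ therefore has the law of $\alpha_i$. It suffices to show that at most $d$ indices satisfy $\alpha^{(s)}<\delta$.

Suppose that $I$ is a set of $d+1$ such indices. For $B\subseteq I$, let $C_B$ be the event that the indices in $B$ are kept and those in $I\setminus B$ are discarded. For $s\in I\setminus B$, this event has conditional probability $3^{-d}$ given that $s$ is discarded. Hence

$$\mathbb P(\hat g(x_s)=z_s\mid C_B)\le3^d\alpha^{(s)}<\frac1{d+1}.$$

By the union bound, some outcome in $C_B$ produces a function $\hat g\in\mathcal G$ that errs at every index of $I\setminus B$. This function is correct on $B$, since those examples are kept. As $B$ is arbitrary, $\mathcal G$ realizes all $2^{d+1}$ labelings of $(x_s)_{s\in I}$, a contradiction. ∎

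### C.3 Proof of Theorem 1

By (2), the clean-label loss in round $i$ equals

$$\ln\frac{i+2d}{i+d}+\lambda_i(\alpha_i),\qquad\text{where }\lambda_i(\alpha)=\ln\frac{i+d}{i\alpha+d}.$$

The first term is at most $\min\{1,d/i\}$, so by (4) these terms sum to at most $d\Lambda$.

The function $\lambda_i$ is convex and decreasing, with $\lambda_i(1)=0$ and $\lambda_i(0)=\ln(1+i/d)\le\Lambda$. So $\lambda_i(\alpha)\le(1-\alpha)\Lambda$. For $\alpha\ge\delta$ we also have

$$\lambda_i(\alpha)\le\ln\frac1\alpha\le(1-\alpha)\Big(1+\ln\frac1\alpha\Big)\le3d(1-\alpha).$$

Here we used $\alpha\ln(1/\alpha)\le1-\alpha$ and $1+\ln(1/\delta)\le1+d\ln6\le3d$. Consequently, for all $\alpha\in[0,1]$,

$$\lambda_i(\alpha)\le\mathbb 1\{\alpha<\delta\}\ln(1+i/d)+3(1-\alpha)\min\{d,\Lambda\}.$$

By Lemma 3, the second term contributes at most $36\,d\Lambda\min\{d,\Lambda\}$ in expectation. By Lemma 4, and because $\ln(1+u)/u$ is decreasing, the first contributes at most

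$$\sum_{i=1}^n\min\Big\{1,\frac di\Big\}\ln\Big(1+\frac id\Big)\le d\ln2+d\int_1^{n/d}\frac{\ln u+1/u}u\,du\le\frac d2\ln^2\frac nd+2d.$$

Lemma 1 adds $2\ln(n+1)\le2d\Lambda$. Since $\min\{d,\Lambda\}\ge1$, the terms other than $\frac d2\ln^2(n/d)$ total at most $41\,d\Lambda\min\{d,\Lambda\}$. ∎

## D Skipped Proofs from Section 5

### D.1 Proof of Lemma 5

Fix $i$ with $4d\le i\le n$, and put $t=i/(4d)\ge1$. Let $\rho_c$ be the number of records on chain $c$ divided by $2dJ$. Then $\rho=\sum_c\rho_c$ is the conditional probability, given $\tau^{i-1}$, that $\tau_i$ is a record. Put $b=\mathbb E[\int\phi_i\,d\mu\mid\tau^{i-1}]$.

A decoy has conditional expected loss at least $b$, since $-\ln(1-p)\ge p$. A record has conditional expected loss at least $-\ln(b+\eta)$, by (3) and Jensen's inequality. All other losses are nonnegative. So the conditional expected loss in round $i$ is at least

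$$\rho\ln\frac1{b+\eta}+\frac b2\ \ge\ \rho\ln\frac e{2\rho}-\frac\eta2\ \ge\ \rho(\ln t+2)-2t\rho^2-\frac\eta2.\tag{5}$$

Both steps use $\ln u\ge1-1/u$, first with $u=2\rho/(b+\eta)$ and then with $u=1/(2t\rho)$. The final bound is trivial if $\rho=0$.

We next bound the moments of $\rho$. For $k\in[J]$,

$$\mathbb P\Big(\rho_c\ge\frac k{2dJ}\Big)=\Big(1-\frac k{2dJ}\Big)^{i-1}.$$

Thus $\mathbb P(\rho_c\ge u)\le(1-u)^{i-1}$ on $[0,1]$. Integration gives $\mathbb E\rho_c^2\le2/i^2$, and so $\mathbb E\rho^2\le2d^2/i^2$ and $2t\,\mathbb E\rho^2\le d/i$. Comparing the sum of the tail probabilities with an integral gives

$$\mathbb E\rho\ge d\int_0^{1/(2d)}(1-u)^{i-1}du-\frac1{2J}\ge\frac di(1-e^{-2t})-\frac1{2J}.$$

We have $\ln t+2\le t+1\le n/2$ and $e^{-2t}(t+1)\le2e^{-2}$. Substituting into (5), with $J=n^2$ and $\eta=1/(4n)$, shows that the expected loss in round $i$ is at least

$$\frac di\big(\ln t+1-2e^{-2}\big)-\frac3{8n}\ \ge\ \frac di\Big(\ln t+\frac14\Big)\ \ge\ \frac di\ln\frac{i+1}{4d}\ \ge\ \int_i^{i+1}\frac du\ln\frac u{4d}\,du.$$

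Summing over $4d\le i\le n$ gives at least $\frac d2\ln^2\frac n{4d}$. ∎

### D.2 Proof of Lemma 6

Suppose that $\mathcal G_d$ shatters a set $S$ of $d+1$ points. Then $S$ is contained in an admissible set, say with key $k$. Two points of $S$ lie on the same one of its $d$ orbits, so there are distinct $x,x'\in S$ with $x'=T_k^rx$ for some $r\ge1$.

Let $E'$ be an admissible set with $E'\cap S=S\setminus\{x'\}$. Since $d\ge2$, it contains two distinct points of $S$. These are $l$-linked only for $l=k$, so $E'$ also has key $k$. Then $E'$ is closed under $T_k$. It contains $x$ and therefore contains $x'$, a contradiction.

For the second assertion, list the support of $G$ as the trees $W_{c,j}$ with $j\ge1$, together with the trees $T_K^rW_0$ with $r\ge0$. Any two of these are $K$-linked.

For a tree $x$ in the list, call the entry $x(s)$ *private* if the word $s$ does not begin with $K$. This includes the empty word. Private entries of different trees in the list are different members of one countable family of independent uniform variables, so almost surely they are all distinct.

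For $l\ne K$ and $r\ge0$, the root entry of $T_l^rx$ is a private entry of $x$. Hence no two trees in the list are $l$-linked, and the support of $G$ is admissible. ∎

### D.3 Proof of Lemma 7

Take $2L$ independent pairs $(\xi_k^+,\psi_k^+)$ and $(\xi_k^-,\psi_k^-)$, for $k\in[L]$, where both pairs with index $k$ have the law of $(\xi_k,\psi_k)$. For $\sigma\in\{+,-\}^L$, let $\Xi^\sigma$ be the tree whose $k$th subtree is $\xi_k^{\sigma_k}$ for each $k\le L$. Fill its remaining entries with independent uniform variables, using the same ones for every $\sigma$.

For fixed $\sigma$ and $k$, the pair $(\psi_k^{\sigma_k},\Xi^\sigma)$ has the law of $(\psi_k,\mathrm{ext}_k(\xi_k))$. On the other hand, $\Xi^\sigma$ has law $\mu$ and is independent of $\psi_k^{-\sigma_k}$. Averaging over independent uniform signs, we obtain

$$\frac1L\sum_k\mathbb E\Big[\psi_k(\mathrm{ext}_k(\xi_k))-\int\psi_k\,d\mu\Big]=\mathbb E\,\frac1L\sum_k\sigma_k\big(\psi_k^+(\Xi^\sigma)-\psi_k^-(\Xi^\sigma)\big).$$

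Condition on everything except the signs. The conditional expectation on the right is at most

$$\mathbb E_\sigma\sup_x\frac1L\sum_k\sigma_k\psi_k^+(x)+\mathbb E_\sigma\sup_x\frac1L\sum_k(-\sigma_k)\psi_k^-(x)\le2\varepsilon_L(\mathcal Q).$$

∎

## References

[1] Y. Fogel and M. Feder, "On the problem of on-line learning with log-loss," in *Proc. IEEE ISIT*, 2017, pp. 2995–2999.

[2] A. Bhatt and Y.-H. Kim, "Sequential prediction under log-loss with side information," arXiv:2102.06855, 2021.

[3] B. Bilodeau, D. J. Foster, and D. M. Roy, "Minimax rates for conditional density estimation via empirical entropy," *Annals of Statistics*, 2023. arXiv:2109.10461.

[4] C. Wu, M. Heidari, A. Grama, and W. Szpankowski, "Expected worst case regret via stochastic sequential covering," arXiv:2209.04417, 2022.

[5] C. Wu and W. Szpankowski, "Tight stochastic sequential covers for general VC classes with unknown i.i.d. features," arXiv:2611.00788, 2026.

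[6] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *Journal of the ACM*, vol. 44, no. 4, pp. 615–631, 1997.

[7] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," in *Proc. COLT*, 2014.

[8] Z. Chase and I. Mehalel, "Optimal randomized proper online learning," arXiv:2609.21445, 2026.

[9] M. M. Høgsgaard, K. G. Larsen, and L.-Y. Zou, "The interplay between interpolation and aggregation in regression: Optimal sample complexity," arXiv:2605.29819, 2026.

[10] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy, "Majority-of-three: The simplest optimal learner?" in *Proc. COLT*, 2024.

[11] P. Assouad, "Densité et dimension," *Annales de l'Institut Fourier*, vol. 33, no. 3, pp. 233–282, 1983.

[12] O. Montasser, "Bagging robustly learns VC classes with linear sample complexity," arXiv:2608.13514, 2026.

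[13] S. Hanneke and A. Shaeiri, "Adversarially robust PAC learning with optimal VC rates," arXiv:2609.24260, 2026.

[14] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[15] R. Seidel, "Backwards analysis of randomized geometric algorithms," in *New Trends in Discrete and Computational Geometry*. Springer, 1993, pp. 37–67.

[16] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, vol. 115, no. 2, pp. 248–292, 1994.
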